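# Complexity of Optimal Two-Item, Multi-Bidder Auction Design: Certifying Revenue Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

For additive bidders with independent, explicitly listed types, a revenue-optimal Bayesian auction can be computed in polynomial time. Under dominant-strategy incentive compatibility (DSIC), the known exact method is a linear program whose size is exponential in the number of bidders. Recent work certifies revenue by representing dual solutions of this program with small neural networks. We prove that the exponential cost is unavoidable, already for two items. Deciding whether optimal DSIC revenue exceeds a given number is EXP-complete, even when that number is the revenue of an explicit auction. The problem therefore requires time exponential in the number of bidders, with no complexity assumption. Approximating optimal revenue to exponential precision is PSPACE-hard. Approximating it to inverse-polynomial precision is BQP-hard, so a fully polynomial approximation scheme would factor integers in randomized polynomial time. All three results follow from one exact embedding of optimization problems on the Boolean cube into two-item auctions.

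## 1 Introduction

A seller who wants to maximize revenue needs to find a good auction and to know how good it is. For one item and independent bidders, both tasks are easy (Myerson, 1981; Elkind, 2007). They remain easy for many items and additive bidders under Bayesian incentive compatibility (BIC), where an optimal auction can be computed in time polynomial in the total number of types (Cai et al., 2012; Alaei et al., 2019).

Dominant-strategy incentive compatibility (DSIC) has resisted a comparable treatment. Exact solutions exist for special two-item instances (Yao, 2017; Okada and Mikami, 2026). The general method is the linear program of Conitzer and Sandholm (2002), which has variables for every profile of types.

Neural networks offer a compact substitute for this program (Dütting et al., 2024; Wang et al., 2024). Jiang, Parkes, and Wang (2026) apply them to its dual. Their network maps the rivals' reports to a flow on one bidder's types, and every such map certifies an upper bound on revenue. The number of parameters need not grow with the number of profiles.

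This raises a basic question. Does the DSIC problem have a compact description, as the Bayesian problem does, or does it need its exponentially many variables? We show that it needs them as soon as there are two items.

1. **Exact revenue.** Deciding whether optimal revenue exceeds a given number is EXP-complete. With $n$ bidders it requires time $2^{\Omega(n)}$ on instances of size polynomial in $n$ (Theorem 6). This separates DSIC from BIC auction design unconditionally.
2. **Exponential precision.** Approximating optimal revenue within $2^{-k}$, with $k$ given in unary, is PSPACE-hard (Theorem 6).
3. **Polynomial precision.** Approximating it within a factor $1+1/k$ is BQP-hard under randomized reductions (Theorem 7).

These results limit both the size of revenue certificates and the speed at which they can be learned (Corollary 8). The approximation results also hold for piecewise-uniform continuous distributions (Corollary 9).

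The proof builds a computer out of bidders. One bidder, the *controller*, has incentive constraints that compute a prescribed linear map. Each *memory* bidder stores one bit in her type. *Supply* bidders buy whatever the others leave. We write down a flow that forces all of them to behave as intended, and the remaining revenue is proportional to the value of an exponentially large optimization problem.

As in the model of Jiang et al., bidders may have different distributions, and a bidder's two values may be correlated. Our results do not address a fixed number of bidders or a fixed relative error.

### 1.1 Related Work

Earlier hardness results draw on other sources of difficulty. Daskalakis et al. (2014) and Chen et al. (2018) prove #P-hardness for one bidder with many items, whose type space is given implicitly. Papadimitriou and Pierrakos (2011) prove hardness for deterministic auctions with correlated bidders. Randomization makes that problem tractable when the joint distribution is listed explicitly (Dobzinski et al., 2011). Banihashem et al. (2026) separate DSIC from BIC for black-box welfare reductions in a query model. We know of no earlier hardness result for randomized DSIC auctions with independent bidders and a fixed number of items.

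We use the flow duality of Cai et al. (2016) in its DSIC form, which Jiang et al. credit to Weinberg, Xue, and Ryu. Ma (2026) computes certificates that use only coarse information about rivals. Our controller's prior is generated by an absorbing Markov chain that runs opposite to the chain of Jiang et al. Working backward from desired virtual values follows Haghpanah and Hartline (2015).

The controller also uses the balancing condition for piecewise-linear convex functions, familiar in economics from Baldwin and Klemperer (2019). The rigidity of generic menus is related to results of Lahr and Niemeyer (2024).

Theorem 6 combines alternation (Chandra et al., 1981) with the classical encoding of computation in linear programs (Dobkin et al., 1979). Theorem 7 is in the spirit of the BQP-hardness of implicit linear systems (Harrow et al., 2009). It flattens vectors by random signs and a Hadamard transform, as Ailon and Chazelle (2009) do.

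## 2 Preliminaries

**Auctions, DSIC, and IR.** There are two items and $n$ additive bidders. Bidder $i$ draws her type independently from a distribution $f_i$ on a finite subset of $\mathbb Q_{\ge0}^2$. The input lists all types and their rational probabilities.

An auction assigns allocations $x_i(v)\in[0,1]^2$, with $\sum_i x_i(v)\le\mathbf 1=(1,1)$, and payments $\mathrm{pay}_i(v)$. Utility is $u_i(v)=v_i\cdot x_i(v)-\mathrm{pay}_i(v)$. The auction is DSIC if truthful reporting maximizes utility for every $v_{-i}$, and individually rational (IR) if $u_i\ge0$. We write $\mathrm{Rev}$ for the largest expected revenue of a DSIC and IR auction, and $|\cdot|$ for the $\ell_1$ norm.

**Flows and virtual values.** Fixing $v_{-i}$ leaves a truthful, IR mechanism $(x,u)$ for one bidder with prior $f$. Its slacks are nonnegative:
$$\mathrm{sl}(t,t')=u(t)-u(t')-x(t')\cdot(t-t'),\qquad \mathrm{sl}(t,\varnothing)=u(t).$$
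A *flow* assigns $\lambda(t,t')\ge0$ to these pairs so that the outflow of each type $t$, including flow to $\varnothing$, equals $f(t)$ plus its inflow. Its virtual values are
$$\Phi(t)=t-\frac1{f(t)}\sum_{t'}\lambda(t',t)(t'-t).$$

**Lemma 1 [Revenue Identity; Cai et al., 2016].** $\mathbb E[\mathrm{pay}]=\mathbb E[\Phi\cdot x]-\sum\lambda\,\mathrm{sl}$.

*Proof.* Conservation gives $\sum\lambda\,\mathrm{sl}=\mathbb E[u]-\mathbb E[(t-\Phi)\cdot x]$. ∎

A *certificate* is a flow for every $i$ and $v_{-i}$. Its *objective*, $\mathbb E\sum_j\max(0,\max_i\Phi_{ij})$, is an upper bound on $\mathrm{Rev}$.

**Cube programs.** Our reductions pass through the following problem.

**Definition 2 [Cube Program].** There are $d$ cells, with contents $b\in\{1,2\}^d$, and $k\ge1$ variables. Variable $p$ is attached to a cell $i(p)$. It ranges over functions $\tau_p:\{1,2\}^d\to[0,1]$ that do not depend on $b_{i(p)}$. Put
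$$y_{pj}(b)=\tau_p(b)\,\mathbb 1[b_{i(p)}=j],\qquad j=1,2.$$
Given integer linear forms $a_0,\dots,a_r$ on $\mathbb R^{2k}$, the program's value is
$$\mathrm{val}=\max_\tau\ \mathbb E_b\Big[a_0(y(b))-\sum_{o=1}^r|a_o(y(b))|\Big],$$
with $b$ uniform. Its size $N$ is its length with all numbers written in unary.

Throughout, $\mathrm{poly}$ denotes a fixed polynomial in $N$, which may change from line to line. We write $X\lesssim Y$ for $X\le\mathrm{poly}\cdot Y$.

## 3 Methodology

We first construct bidders with bounded demand (Section 3.1) and the controller (Section 3.2). We then combine them into an instance whose optimal revenue is an affine function of $\mathrm{val}$ (Section 3.3).

### 3.1 Bidders with Bounded Demand

Fix a positive integer $G\le\mathrm{poly}$ and let $h=100G$. A *device* is a bidder specified by:

- an index $g\in\{1,\dots,G\}$;
- a number $J\in\{1,2\}$ of low types;
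- a slope $\theta\in[\frac12,1]$, with $\theta=1$ if $J=1$;
- a threshold $\rho\in(0,2)$ and a cap $\gamma\in(0,1]$.

Let $H=3h(G+g)$, $D=H-h$, and $\mu=(Jh-\rho)/D$. The *low* types are $A_1=(h,0)$ and, if $J=2$, $A_2=(0,h/\theta)$. Each has weight $1$. The *high* types are
$$z=(H,H/\theta),\qquad z'=z+h(1,\gamma-1),$$
each with weight $\mu/2$. Probabilities are proportional to weights. Since $3Gh\le D\le6Gh$, a device is high with probability at most $1/(3G)$.

Put $e^1=(1,0)$, $e^2=(0,\theta)$, and $\mathrm{cost}(c)=\sum_{j\le J}e^j\cdot c$. For $\tau\in[0,\gamma]$, *menu $\tau$* sells the lottery $\tau e^j$ to $A_j$ at price $\tau h$. It sells both items to the high types at price $|z|-\tau D$.

**Lemma 3 [Devices].** For each $c\in[0,1]^2$ there is a flow $\lambda^c$ with the following properties.

(a) Type $A_j$ has virtual value $c_j$ for item $j$ and at most $-1$ for the other item. The virtual values of both high types are within $h$ of $z$ in each coordinate.

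(b) Menu $\tau$ is truthful and IR. It has $\sum\lambda^c\,\mathrm{sl}=0$ provided that $\tau=\gamma$ when $\mathrm{cost}(c)<\rho$ and $\tau=0$ when $\mathrm{cost}(c)>\rho$.

(c) For any truthful, IR mechanism, define its loss by
$$\sigma=\sum\lambda^c\,\mathrm{sl}+\sum_{j\le J}x_{3-j}(A_j)+|\mathbf 1-x(z)|.$$
Some $\tau\in[0,\gamma]$ satisfies $|x(A_j)-\tau e^j|\lesssim\sigma$ for all $j\le J$. One may take $\tau=\gamma$ if $\rho-\mathrm{cost}(c)\ge1/\mathrm{poly}$, and $\tau=0$ if $\mathrm{cost}(c)-\rho\ge1/\mathrm{poly}$.

*Proof.* Put $\nu=(\rho-\mathrm{cost}(c))_+/h$, $\psi_1=(h-c_1-\nu h)/D$, and $\psi_2=(h-\theta c_2)/D$. In units of weight, the flow is as follows.

| Arc | Flow |
|---|---|
| $z'\to A_1$ | $\nu$ |
| $z'\to z$ | $\mu/2-\nu$ |
| $z\to A_1$ | $\psi_1-\nu$ |
| $z\to A_2$ (if $J=2$) | $\psi_2$ |
| $z\to\varnothing$ | $(\mathrm{cost}(c)-\rho)_+/D$ |
| $A_j\to\varnothing$ | $1+\psi_j$ |

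We have $\nu\le1/(50G)$ and $\mu,\psi_j\ge1/(7G)$. So every arc except possibly $z'\to A_1$ and $z\to\varnothing$ carries at least $1/\mathrm{poly}$. The outflow of $z$ is $\mu-\nu$, as required, and conservation at the other types is immediate.

For (a), we compute
$$\Phi(A_1)=\big(c_1,\,-\psi_1H/\theta+\nu h(1-\gamma)\big),\qquad \Phi(A_2)=(-\psi_2H,\,c_2),$$
where $\psi_jH\ge h-3$ and $\nu h\le2$. Type $z'$ has no inflow, and $z$ receives at most its own weight from $z'$.

For (b), each low type gets utility zero and can do no better. Type $z$ gets $\tau D$ from the bundle and from each lottery. Type $z'$ gets $\tau D+h\gamma$ from the bundle, $\tau D+h\tau$ from the first lottery, and at most $\tau D$ from the second. Thus $z'\to A_1$ is tight exactly when $\tau=\gamma$, and $z\to\varnothing$ exactly when $\tau=0$. The other arcs are always tight.

For (c), write $\approx$ for equality up to $\mathrm{poly}\cdot\sigma$, and let $\tau=u(z)/D\ge0$. The arcs $A_j\to\varnothing$ and $z\to A_j$ give $x(A_j)\approx\tau e^j$. The arc $z'\to z$ gives $u(z')\approx\tau D+h\gamma$. Hence
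$$0\le\mathrm{sl}(z',A_1)\approx h(\gamma-\tau),$$
so we may replace $\tau$ by $\min(\tau,\gamma)$. In the last two cases of (c), the arc $z'\to A_1$ or $z\to\varnothing$ carries at least $1/\mathrm{poly}$. This gives $\tau\approx\gamma$ or $\tau\approx0$, respectively. ∎

At its threshold, a device with $J=2$ behaves like a variable of a cube program. Its low type selects an item, but cannot affect $\tau$.

### 3.2 A Bidder Who Computes a Linear Map

Let $L_1,\dots,L_K:\mathbb R^{2k}\to\mathbb R^2$ be linear maps, with $2\le K\le\mathrm{poly}$. Assume that their entries are rational, with numerators and denominators at most $\mathrm{poly}$. We call the indices $1,\dots,K$ *ports*.

**Lemma 4 [Controller].** In polynomial time one can construct a finite set $T\subset[2,\mathrm{poly}]^2$, whose points are $1/\mathrm{poly}$ apart, and a baseline allocation $\bar x:T\to[0,1]^2$. The set $T$ is partitioned into *null* types, *top* types, port types $T_1,\dots,T_K$, and *other* types, as follows.

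(a) The baseline is $0$ on null types, $\mathbf 1$ on top types, and a constant $\bar x_p$ on $T_p$. The *levels* $\bar x_{p1}$ increase with $p$, and the levels $\bar x_{p2}$ decrease. For each item $j$, the numbers $0,\bar x_{1j},\dots,\bar x_{Kj},1$ are at distance at least $1/\mathrm{poly}$ from one another and from $\bar x_j(q)$ for every other type $q$.

Next, given any rational $\pi:T\to[0,1]^2$, one can compute in polynomial time a prior $f$ with $f(T_p)\ge1/\mathrm{poly}$ for all $p$, together with a flow. Its virtual value $\Phi(q)$ is $0$ on null types, $q$ on top types, and $\pi(q)$ elsewhere. Define the loss of a truthful, IR mechanism by
$$\sigma=\sum\lambda\,\mathrm{sl}+\mathbb E\big[|x|;\text{null}\big]+\mathbb E\big[|\mathbf 1-x|;\text{top}\big].$$

(b) For every $y$ with $|y|\le1/\mathrm{poly}$, some mechanism of loss zero has $x=\bar x_p-L_py$ on each $T_p$ and $|x-\bar x|\lesssim|y|$ everywhere.

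(c) For every truthful, IR mechanism there is a $y$ such that, for all $p$,
$$\mathbb E\big[\,|x(q)-\bar x_p+L_py|\ \big|\ q\in T_p\big]\lesssim\sigma.$$

We prove the lemma in Appendix A. The construction superimposes one generic menu for each coordinate of $y$. Their indifference lines cross without interacting, so the plane can hold arbitrarily many independent parameters.

### 3.3 Embedding a Cube Program

Fix a cube program. We will choose positive constants $\zeta$, $\eta$, and $\varepsilon$, in that order. Each is sufficiently small but at least $1/\mathrm{poly}$.

**Ports.** Create a port for each variable, sorted by cell, followed by a port for each form $a_0,\dots,a_r$. Consider the convex curve $s\mapsto(s/2,(2-s)^2/4)$ on $[0,1]$ and its $d+1$ chords between equally spaced values of $s$. Chord $i$ lies on a line
$$c_1+\theta_ic_2=\rho_i,\qquad \theta_i\in[\tfrac12,1].$$
Give the ports of cell $i$ equally spaced prices $c_p$ in the interior of chord $i$. Place the form ports on the last chord in the same way. Then $c_{p1}$ increases with $p$ and $c_{p2}$ decreases. Every port not on chord $i$ satisfies $c_{p1}+\theta_ic_{p2}\ge\rho_i+1/\mathrm{poly}$.

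Apply the first part of Lemma 4 with
$$L_py=(y_{p1},\,\theta_{i(p)}y_{p2})\ \text{ for variables},\qquad L_oy=(a_o(y),\,0)\ \text{ for forms}.$$

**Memory.** Cell $i$ gets a device with $J=2$, slope $\theta_i$, threshold $\rho_i$, and cap $\eta$. Its low type $A_{b_i}$ stores the bit $b_i$.

**Supply.** For each item $j$, cut $[0,1]$ at the levels $\bar x_{pj}$. For item 1, also cut at $\bar x_{o1}\pm\zeta$ for each form port $o$. This creates two *short* pieces next to $\bar x_{o1}$. All other pieces are *long*.

Each piece gets a device with $J=1$ whose cap is the length of the piece. For item 2, we exchange the device's coordinates. A long piece lies between two consecutive levels, and its threshold is the average of the two port prices for that item. Here the ends $0$ and $1$ count as levels with prices $0$ and $1$.

**The controller's prior.** Put $\pi=c_p$ on $T_p$ and $\pi=\mathbf 1$ on top types. For any remaining type, let $\pi_j(q)$ be the threshold of the long piece containing $\bar x_j(q)$. Lemma 4 now gives the prior $f$ and a flow.

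Finally, set $\beta_0=1$ and $\beta_o=-1$ for $o\ge1$. The lower and upper short pieces at form port $o$ get the respective thresholds
$$c_{o1}+\varepsilon\beta_o/f(T_o),\qquad c_{o1}+\varepsilon/f(T_o).$$
For all sufficiently small $\varepsilon$, these stay $1/\mathrm{poly}$ away from every value of $\pi_1$ other than $c_{o1}$.

Choose $G$ larger than the number of devices and all the controller's values. Give the devices distinct indices, in order of nonincreasing slope. All devices are low with probability $p_{\rm low}\ge2/3$. Conditional on this event, $b$ is uniform and independent of the controller's type $q$.

**Theorem 5 [Exact Embedding].** From a cube program one can compute, in polynomial time, a two-item instance with $O(d+k+r)$ bidders and rationals $R$ and $\omega\ge1/\mathrm{poly}$ such that
$$\mathrm{Rev}=R+\omega\cdot\mathrm{val}.$$
All values are at most $\mathrm{poly}$, and all bidders but one have at most four types. An explicit DSIC and IR auction, computable in polynomial time, earns $R$.

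*Proof.* **Step 1: the flows.** The controller always uses the flow from Lemma 4. If another device is high, a device uses $\lambda^c$ for a fixed $c$ with $\mathrm{cost}(c)=\rho$. Otherwise it uses $\lambda^{\pi(q)}$, with one exception: a short device at its own port uses $c_1=\rho$.

Define a price vector $P(v)$ at every profile.

- If some device is high, $P$ is the virtual value of the high device of largest index.
- If all devices are low and $q$ is a top type, $P=q$.
- Otherwise, $P=\pi(q)$.

The points $z$ of consecutive devices differ by at least $3h$ in both coordinates. So in the first two cases, all other bidders have virtual values at most $P-\mathbf 1$. In the third case, the virtual value of a short device at its own port differs from $P_1$ by $\pm\varepsilon/f(T_o)$. Let $\tilde\Phi$ be $\Phi$ with these differences removed. Then $\tilde\Phi_i\le P$ everywhere, and each $P_j$ is at least $1/\mathrm{poly}$.

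For any DSIC and IR auction, define
$$S=\sum_i\mathbb E_{v_{-i}}\sum\lambda\,\mathrm{sl}+\mathbb E\Big[P\cdot\Big(\mathbf 1-\sum_ix_i\Big)+\sum_i(P-\tilde\Phi_i)\cdot x_i\Big].$$
Every term is nonnegative. At form port $o$, write the lower and upper short devices' shares of item 1 as $\alpha_o$ and $\zeta-\alpha_o'$. By Lemma 1, the auction earns
$$R+\varepsilon p_{\rm low}\sum_{o=0}^r\mathbb E\big[\beta_o\alpha_o-\alpha_o'\ \big|\ \text{all low},\,q\in T_o\big]-S, \tag{1}$$
where $R=\mathbb E|P|+\varepsilon p_{\rm low}(r+1)\zeta$.

The price depends only on $q$, the index and type of the last high device, and whether another device is high. Hence $R$ is computable in polynomial time. Put $\omega=\varepsilon p_{\rm low}\eta$.

**Step 2: from a program solution to an auction.** Let $y(b)$ come from any choice of the variables. The controller is offered nothing if some device is high. Otherwise she faces the mechanism of Lemma 4(b) for $\eta y(b)$.

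A device is offered nothing if a device of larger index is high. It is offered menu $0$ if other devices are high but all have smaller index. If all other devices are low, it gets menu $\gamma$ when the cost in its flow is below its threshold, and menu $0$ when the cost is above. Ties are resolved as follows.

- At the port of variable $p$, memory device $i(p)$ gets menu $\eta\tau_p(b)$. At any other tie, a memory device gets menu $0$.
- At form port $o$, the short devices get the menus for which $\alpha_o=(\eta a_o(y))_+$ and $\alpha_o'=(-\eta a_o(y))_+$.
- At a null or other type, the one tied supply device for each item takes what remains of that item.

No bidder's menu depends on her own report, because $\tau_p$ does not depend on $b_{i(p)}$. The auction is therefore DSIC and IR.

We check that exactly one unit of each item is allocated. If some device is high, the last such device alone receives both items. If all are low and $q$ is a top type, the controller alone does.

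At a variable port $p$, the supply pieces above the level take $\mathbf 1-\bar x_p$. The controller takes $\bar x_p-\eta L_py$, and memory device $i(p)$ takes $\eta L_py$. At a form port, the short devices absorb the controller's deviation in the same way.

At the remaining types, the controller and the memory devices together take $\bar x_j(q)$ up to an error $\mathrm{poly}\cdot\eta$. The error is nonnegative at null types. By Lemma 4(a), their total stays in the same long piece when $\eta$ is small. So the tied device's share lies between zero and its cap. We also take $\eta$ small enough that $\eta|a_o(y)|\le\zeta$.

Only bidders with $\tilde\Phi_{ij}=P_j$ receive item $j$. All arcs carrying flow are tight, by Lemmas 3(b) and 4(b). Thus $S=0$, and (1) equals $R$ plus $\omega$ times the program's objective. Setting all variables to zero gives the explicit auction that earns $R$.

**Step 3: from an auction to a program solution.** Take any DSIC and IR auction. Consider the losses in Lemmas 3 and 4, averaged over rival profiles with no high device. They are $\lesssim S$, since each unsold or misallocated amount in them enters $S$ with relative weight at least $1/\mathrm{poly}$.

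Condition on all devices being low. Write $X\approx Y$ if $\mathbb E|X-Y|\lesssim S$. We may also condition on a port, because $f(T_p)\ge1/\mathrm{poly}$. None of the polynomials in this step depends on $\varepsilon$.

Lemma 4(c) gives a vector $\hat y(b)$ such that the controller receives $\approx\bar x_p-L_p\hat y(b)$ at each port $p$.

At a variable port, Lemma 3(c) shows that the supply devices take $\approx\mathbf 1-\bar x_p$. The memory devices other than $i=i(p)$ take $\approx0$. Device $i$ takes $\approx\tau(q,b_{-i})e^{b_i}$, with $\tau\in[0,\eta]$. Define
$$\tau_p(b)=\eta^{-1}\,\mathbb E\big[\tau(q,b_{-i})\mid q\in T_p\big].$$
These are valid variables of the cube program. Let $y(b)$ be the resulting vector. The total allocation is $\approx\mathbf 1$, so $\hat y\approx\eta y$.

At form port $o$, the same accounting gives
$$\alpha_o-\alpha_o'\approx a_o(\hat y)\approx\eta a_o(y).$$
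Also $\alpha_o\ge0$, and the negative part of $\alpha_o'$ is $\approx0$ by Lemma 3(c). Up to errors $\lesssim S$, the term $o=0$ in (1) is therefore $\eta\,\mathbb Ea_0(y)$, and each other term is at most $-\eta\,\mathbb E|a_o(y)|$. The revenue is at most
$$R+\omega\cdot\mathrm{val}+\varepsilon\cdot\mathrm{poly}\cdot S-S.$$
Choosing $\varepsilon\le1/\mathrm{poly}$ completes the proof. ∎

## 4 Lower Bounds on Computing Optimal Revenue

With Theorem 5 in hand, it remains to find hard cube programs.

### 4.1 Exact Revenue

We use the theorem of Chandra et al. (1981): for $m$ at least logarithmic in the input length, alternating space $O(m)$ equals deterministic time $2^{O(m)}$.

**Theorem 6 [EXP-Completeness].** Consider two-item instances in which all bidders but one have at most four types.

(a) Deciding whether $\mathrm{Rev}>R$ is EXP-complete, even when an explicit DSIC and IR auction earns $R$.

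(b) For some constant $c>0$, no deterministic algorithm decides this in time $2^{cn}$ times a polynomial in the input length.

(c) Given $k$ in unary, distinguishing $\mathrm{Rev}=R$ from $\mathrm{Rev}\ge R+2^{-k}$ is PSPACE-hard.

Linear programming solves these instances in time $2^{O(n)}$ times a polynomial. So (b) is tight up to the constant in the exponent.

*Proof.* Membership in EXP follows from linear programming.

**Flip machines.** A *flip machine* has a tape $b\in\{1,2\}^d$ and states that are existential or universal. An instruction $(s,i,j,s')$ applies in state $s$ when $b_i=j$. It flips $b_i$ and moves to state $s'$. The *accepted* configurations form the least set closed under two rules:

- An existential configuration is accepted if some instruction of its state applies and leads to an accepted configuration.
- A universal configuration is accepted if every instruction of its state does so.

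A fixed alternating Turing machine using space $m$, together with an input, becomes a flip machine with $O(m)$ cells, states, and instructions. The state records the head position. A cell is tested by flipping it twice. Branching is done by flipping a spare cell, initially $1$, and restoring it. Acceptance and rejection are a universal and an existential state with no instructions. The machine begins by testing that the whole tape has its initial contents. Thus some configuration $(\mathrm{start},b)$ is accepted exactly when the input is.

**The program.** For each instruction $p=(s,i,j,s')$, attach a variable to cell $i$. Its value represents flow on the corresponding arc between configurations. Then $y_{pj}(b)$ is the flow leaving $(s,b)$ by $p$, and $y_{p,3-j}(b)$ is the flow entering $(s',b)$ by $p$.

Attach one more variable, $\tau_0$, to the spare cell, and let $a_0=y_{01}$. This is flow injected at the start state. Let $\mathrm{in}_s$ be the linear form for the total flow entering state $s$, including any injection. The penalized forms are:

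- for each existential $s$, the form $\mathrm{in}_s$ minus the total flow leaving $s$;
- for each universal $s$ and each of its instructions, the form $\mathrm{in}_s$ minus the flow leaving by that instruction.

**Accepted inputs.** Take a finite accepting computation tree. Give each arc $\delta$ times its number of occurrences in the tree, and inject $\delta$ at the root. For small $\delta>0$, all variables lie in $[0,1]$ and all penalties vanish. Hence $\mathrm{val}\ge\delta2^{-d}>0$. If the Turing machine is deterministic, the tree is a simple path and we may take $\delta=1$.

**Rejected inputs.** Let $\mathcal N$ be the set of configurations that are not accepted. It contains all start configurations. For each member of $\mathcal N$, select one penalized form. In the universal case, select an instruction that does not apply or that leads into $\mathcal N$.

Sum the selected forms over $\mathcal N$. The injection and every arc into $\mathcal N$ appear with a plus sign. Only arcs into $\mathcal N$ appear with a minus sign, each at most once. So the total injection is at most the total penalty, and $\mathrm{val}=0$.

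Theorem 5 now gives (a) from alternating polynomial space and (c) from deterministic polynomial space.

For (b), the time hierarchy theorem gives a language decidable in time $2^{O(m)}$ but not $O(2^m)$ on inputs of length $m$. Our reduction maps it to instances with at most $Cm$ bidders, for some constant $C$. Take $c=1/(2C)$. ∎

### 4.2 Approximate Revenue

The gaps in Theorem 6 are very small, because the computation occupies little of the cube. A quantum computation can be spread across the whole cube.

**Theorem 7 [Polynomial Precision].** Approximating the optimal two-item DSIC revenue within a factor $1+1/k$, with $k$ given in unary, is BQP-hard under randomized polynomial-time reductions. In particular, there is no fully polynomial randomized approximation scheme unless $\mathrm{BQP}=\mathrm{BPP}$.

That equality would put factoring in randomized polynomial time (Shor, 1997).

*Proof.* Toffoli gates, NOT gates, and the rotation with cosine $3/5$ are universal for quantum computation (Shi, 2003). Run a circuit, apply $-Z$ to its output qubit, and undo the circuit. If the acceptance probability is $p$, the amplitude of returning to the initial state is $2p-1$. It therefore suffices to estimate
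$$A=\langle0|U_T\cdots U_1|0\rangle$$
within $1/5$. Here there are $d$ qubits, and each $U_t$ belongs to a fixed finite set of rational orthogonal gates on at most three qubits.

**Step 1: flatten the states.** Identify the cube with $\mathbb F_2^d$. Choose a uniformly random quadratic form $Q(\xi)=\sum_{i<j}Q_{ij}\xi_i\xi_j$. For a real vector $\alpha$, define
$$\hat\alpha(b)=\sum_\xi\alpha(\xi)(-1)^{b\cdot\xi+Q(\xi)}.$$
This is an isometry onto $L^2$ of the uniform measure, and it maps $|0\rangle$ to the constant $1$. For a unit vector $\alpha$,
$$\mathbb E_Q\mathbb E_b\,\hat\alpha(b)^4\le3. \tag{2}$$
Indeed, averaging over $b$ leaves the quadruples of points that sum to zero. If the four points are distinct, they form an affine plane, and the sum of $Q$ over it is a uniform bit. The other quadruples consist of two equal pairs and contribute at most $3$.

**Step 2: decompose the gates.** Each gate is a linear combination of at most $64$ real Pauli operators $X^uZ^w$. The coefficients have absolute value at most $1$ and bounded denominators. Write $Q(\xi+u)=Q(\xi)+Q(u)+\xi\cdot Bu$. Then
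$$\widehat{Z^w\alpha}(b)=\hat\alpha(b+w),\qquad \widehat{X^u\alpha}(b)=(-1)^{b\cdot u+Q(u)}\hat\alpha(b+Bu).$$
Up to sign, each Pauli operator thus acts by a chain of *elementary* operations: flipping a coordinate $b_i$, or multiplying by $(-1)^{b_i}$.

We obtain a polynomially long list of functions $w_1=1,w_2,\dots,w_s$ with $\mathbb Ew_s=A$. Each later function is an elementary image of an earlier one, or a combination of at most $64$ earlier ones. After inserting copies, each function is subject to elementary operations at only one cell. Every $w_l$ is a signed shift of a transformed unit vector, so it obeys (2).

**Step 3: write the cube program.** Put $\Lambda=200s$. For any cell $i$, a function $\tilde w$ bounded by $\Lambda$ can be written as
$$\tilde w=\Lambda(\tau^1-\tau^2)\,\mathbb 1[b_i=1]+\Lambda(\tau^3-\tau^4)\,\mathbb 1[b_i=2],$$
with four variables attached to cell $i$. Conversely, every such expression is bounded by $\Lambda$. Both $\tilde w$ and its elementary images at cell $i$ are linear forms in $y$.

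Represent a candidate $\tilde w_l$ for each $w_l$ in this way. Let $\mathrm{err}_l$ be the residual of its defining equation, so $|\mathrm{err}_l|\le65\Lambda$. Consider
$$W=\max\ \mathbb E\Big[\tilde w_s-\Lambda\sum_l|\mathrm{err}_l|\Big].$$
The constant $1$ is supplied by an extra variable whose reward exceeds the sum of the absolute values of its other coefficients. That variable equals $1$ at every optimum. Up to a known shift and a scaling that clears denominators, $W$ is the value of a cube program of polynomial size.

**Step 4: compare $W$ with $A$.** For a lower bound, truncate each $w_l$ to $[-\Lambda,\Lambda]$. This changes it by at most $\mathbb Ew_l^4/\Lambda^3$ in $L^1$. Each residual involves at most $65$ functions, so (2) gives
$$\mathbb E_Q(A-W)_+\le(195s+3)/\Lambda^2.$$

For an upper bound, linearity gives, for any candidates,
$$\mathbb E\tilde w_s=A+\sum_l\mathbb E[\varphi_l\,\mathrm{err}_l].$$
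If $w_l$ is the state after gate $t$, then $\varphi_l$ is the transform of $U_{t+1}^\top\cdots U_T^\top|0\rangle$. Inside a chain, $\varphi_l$ is a signed shift of such a function, multiplied by a coefficient of size at most $1$. So every $\varphi_l$ obeys (2). Pointwise,
$$(|\varphi_l|-\Lambda)\,|\mathrm{err}_l|\le65\,\varphi_l^4/\Lambda^2.$$
Hence $\mathbb E_Q(W-A)_+\le195s/\Lambda^2$.

Together these give $\mathbb E_Q|W-A|\le1/100$. So $|W-A|\le1/10$ with probability at least $9/10$. In Theorem 5 we have $\omega\ge1/\mathrm{poly}$ and $\mathrm{Rev}\le\mathrm{poly}$. An inverse-polynomial relative approximation of $\mathrm{Rev}$ therefore determines $W$ within $1/10$. ∎

### 4.3 Certificates and Continuous Distributions

A circuit *represents* a certificate if it maps $(i,v_{-i})$ to the corresponding rational flow. This covers a finite-precision network followed by the flow layer of Jiang et al. Let $\ell$ denote the length of the instance.

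**Corollary 8 [Limits of Certification].** The following hold for two-item instances.

(a) Unless $\mathrm{NP}=\mathrm{EXP}$, no sound proof system with polynomial-time verification has polynomial-length proofs of all true statements $\mathrm{Rev}\le R$.

(b) If there is always a certificate with objective at most $\mathrm{Rev}+2^{-k}$, represented by a circuit of size polynomial in $\ell$ and $k$, then $\mathrm{PSPACE}=\mathrm{NP}^{\mathrm{PP}}$.

(c) Suppose that a randomized algorithm finds a circuit for a certificate with objective at most $\mathrm{Rev}+1/k$. If its running time and the total mass of each flow are polynomial in $\ell$, $k$, and the largest value, then $\mathrm{BQP}=\mathrm{BPP}$.

The mass condition in (c) holds for the parameterization of Jiang et al. whenever its leakage floor is inverse-polynomial.

*Proof.* Part (a) follows from Theorem 6(a), since EXP is closed under complement.

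For (b), guess the circuit. A counting oracle can check that every output is a flow and can evaluate the objective to exponential precision. This verifies the case $\mathrm{Rev}=R$ in Theorem 6(c).

For (c), write the objective as a sum over bidders $i$ and their types $t$. Each term is an expectation over $v_{-i}$ of $f_i(t)$ times the positive virtual values with which that type wins. The mass condition bounds this quantity by a polynomial. Sampling then estimates $\mathrm{Rev}$, and Theorem 7 applies. ∎

**Corollary 9 [Continuous Types].** Approximation to exponential precision remains PSPACE-hard, and approximation to inverse-polynomial precision remains BQP-hard, when every bidder has a density that is constant on each of finitely many squares.

*Proof.* Add independent uniform noise from $[0,\Delta]^2$ to each type. Call the optimal revenue on these supports $\mathrm{Rev}_\Delta$. Let $V$ be the largest original value and $\delta$ the least Euclidean distance between two types of one bidder. Take $\Delta$ small enough that the squares are disjoint.

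For an upper bound, condition on the noise, as in the lifting argument of Jiang et al. Refunding to each bidder the value of her allocation under her noise vector gives a DSIC and IR auction on the original types. Hence $\mathrm{Rev}_\Delta\le\mathrm{Rev}+2\Delta$.

For a lower bound, consider the auction that gives type $t$ the allocation $t/(nV)$ at price $\|t\|_2^2/(2nV)$. Every misreport costs at least $\delta^2/(2nV)$. Mix it, with weight $4nV\Delta/\delta^2$, into an optimal auction. The mixture remains DSIC and IR when each report is rounded down to the corner of its square. Thus $\mathrm{Rev}_\Delta\ge\mathrm{Rev}-8nV^2\Delta/\delta^2$.

In our instances, both errors are $\lesssim\Delta$. ∎

## 5 Closing Remarks

With one item, or with Bayesian incentives, optimal auction design for explicitly listed types takes polynomial time. With two items and dominant strategies, it provably takes exponential time. The difficulty comes from incentive constraints that must hold at every rival profile: through the supply constraints, they carry information from one profile to the next.

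Our construction uses bidders with different distributions and correlation between a bidder's two values. Whether either can be removed is open. So is the exact complexity of inverse-polynomial approximation.

## A Proof of Lemma 4

**Step 1: generic menus.** Put $s_p=p/(4K)$ and $\xi_p=(\frac12+s_p,\frac12-s_p)$. Consider the menu that offers nothing at price $0$, each lottery $\xi_p$ at price $s_p^2$, and the bundle at price $2$. A buyer with values $v=\xi_p$ prefers lottery $p$ to every other option by at least $1/(16K^2)$.

Let $\mathbf e_1,\dots,\mathbf e_{2k}$ be the standard basis, and let $\mathbf e_0=0$. For $a=0,\dots,2k$, form menu $a$ by replacing each $\xi_p$ with $\xi_p-\kappa L_p\mathbf e_a$ and slightly perturbing the nonzero prices. Take $\kappa\ge1/\mathrm{poly}$ and the perturbations small enough that:

- the strict preferences above persist;
- the lotteries' coordinates keep their order and stay $1/\mathrm{poly}$ apart;
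- those coordinates remain in $[\frac15,\frac45]$.

Let $M_a:\mathbb R^2\to\mathbb R_{\ge0}$ be the convex utility function of menu $a$.

We require the following genericity. At any point, choose one optimal option in each menu, and subtract its allocation from those of the other optimal options in that menu. The resulting vectors, over all menus, must be linearly independent.

A violation involves at most three vectors and imposes a nontrivial linear equation on the prices. There are polynomially many such equations. We avoid them by choosing the prices one at a time from a grid of polynomial size.

Subdivide the plane into *regions* on which the choice in every menu is constant. By genericity, each edge belongs to one menu. Each vertex is either a crossing of two nonparallel edges of different menus, or a meeting of three edges of one menu. The *null* region, the *top* region, and region $p$ are those in which every menu chooses nothing, the bundle, or lottery $p$, respectively. All have nonempty interior.

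**Step 2: the types.** Restrict the subdivision to a quadrant $\Omega=\{v\ge-B\mathbf 1\}$, with $B\le\mathrm{poly}$. Take $B$ so large that all vertices and all $\xi_p$ are interior to $\Omega$, and the corner of $\Omega$ is interior to the original null region. Every region of $\Omega$ except the top one is now bounded. The top region is closed upward.

In each bounded region $C$, choose an interior point $m_C$ as the centroid of three of its corners. Choose a point $O$ strictly southwest of the corner of $\Omega$, on no line containing an edge. Take it close enough to that corner that each segment from $O$ to $m_C$ crosses the interior of the restricted null region. A grid of polynomial size contains such a point.

Draw rays from $O$ through all points $m_C$ and all corners of bounded regions. The types are the points where these rays meet the boundaries of bounded regions. A type $q$ *belongs* to the region $C(q)$ that its ray enters next. This defines the null, top, port, and other types. If $C(q)$ is bounded, the ray leaves it at another type $q^+$. Let $q_C$ be the type at which the ray through $m_C$ enters $C$.

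Each point and line here comes from the menu data by a bounded number of rational operations. Their numerators and denominators are therefore at most $\mathrm{poly}$, and all nonzero distances and angles among them are at least $1/\mathrm{poly}$. This includes the distance from $(q+q^+)/2$ to the boundary of $C(q)$.

Translate $O$ to the origin. Then dilate values and utilities by a polynomial factor, fixed in Step 4, large enough that all types lie in $[2,\mathrm{poly}]^2$. Allocations are unchanged.

**Step 3: the baseline.** For positive weights $\bar t_a$ summing to $1$, let $\bar x(q)$ be the gradient of $\sum_a\bar t_aM_a$ on $C(q)$.

Compare coordinate $j$ of this gradient on region $p$ and on a different region. The difference is a nonzero linear form in $\bar t$, whose nonzero coefficients have size at least $1/\mathrm{poly}$. Choose unnormalized weights in $[1,2]$ one at a time. Each form excludes only a short interval for its last relevant weight. We can thus keep all these differences at least $1/\mathrm{poly}$ in size.

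Outside the null and top regions, both coordinates are also $1/\mathrm{poly}$ away from $0$ and $1$. This proves (a).

**Step 4: the prior and the flow.** Let $\phi(q)$ be $0$ for null types and $\pi(q)$ for the remaining types that are not top types. For each of these types, write $q=g(q^+-q)$, where $1/\mathrm{poly}\le g\le\mathrm{poly}$. Put $\delta=1/(4|T|)$ and
$$m=\frac{q+q^+}2-\frac{\phi(q)}{2\delta g}.$$
Dilation does not change $g$ or $\delta$. A sufficiently large polynomial dilation therefore keeps $m$ at least half as deep inside $C(q)$ as the midpoint, for every choice of $\pi$. So $m$ is a convex combination of the corners of $C(q)$ with all weights at least $1/\mathrm{poly}$.

Define $w(q,\cdot)$ by placing mass $2\delta g$ on the corners in these proportions, and further mass $(1-\delta)g$ on $q^+$. Then
$$\sum_{q'}w(q,q')(q'-q)=q-\phi(q). \tag{3}$$
For top types, set $w(q,\cdot)=0$. Let $w(q)=\sum_{q'}w(q,q')$.

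Start a Markov chain at a uniformly random null type. At $q$, it stops with probability $1/(1+w(q))$ and moves to $q'$ with probability $w(q,q')/(1+w(q))$. Let $f$ be the distribution of the stopping point, and discard types of probability zero. This distribution solves a rational linear system of polynomial size.

Put $\lambda(q',q)=f(q)w(q,q')$, the expected number of moves from $q$ to $q'$. Let $\lambda(q,\varnothing)$ be the probability of starting at $q$. Each visit to $q$ begins with a start or a move, and ends with a stop or a move. Hence $\lambda$ is a flow. By (3), it has the required virtual values.

The chain moves from $q$ to $q^+$ with probability at least
$$(1-2\delta)\frac g{1+g}=(1-2\delta)\frac{|q|}{|q^+|}.$$
These ratios telescope along the ray through $m_C$, which contains a null type at or before $q_C$. So $f(q_C)\ge1/\mathrm{poly}$ for every bounded region $C$. It follows that every corner of a bounded region also has probability at least $1/\mathrm{poly}$.

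**Step 5: proof of (b).** Put $t_a=\bar t_a+y_a/\kappa$ for $a\ge1$, and choose $t_0$ so that the weights sum to $1$. For $|y|\le1/\mathrm{poly}$, they are nonnegative.

Give type $q$ utility $\sum_at_aM_a(q)$, and allocate the gradient of this function on $C(q)$. The function is convex and nonnegative, so the mechanism is truthful and IR. It is affine on each region and zero on the null region, so every arc carrying flow is tight. Null types receive $0$, top types receive $\mathbf 1$, and types in $T_p$ receive $\bar x_p-L_py$.

**Step 6: proof of (c).** Write $\approx$ for equality up to $\mathrm{poly}\cdot\sigma$. For each bounded region, put
$$\ell_C(v)=u(q_C)+x(q_C)\cdot(v-q_C).$$
Every corner of $C$ sends flow at least $1/\mathrm{poly}$ to $q_C$. So $\ell_C\approx u$ at those corners.

The corners of the top region are top types and receive $\approx\mathbf 1$. Their incentive constraints, taken in both directions, show that $u(q)-|q|$ is approximately constant on them. Thus the top region also has an affine function $\ell_C$, with gradient $\mathbf 1$, such that $\ell_C\approx u$ at its corners.

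Across an interior edge $e$, the two affine functions approximately agree at both endpoints. Their gradients therefore differ by $\approx t_en_e$ for some scalar $t_e$. Here $n_e$ is the jump of $\nabla M_a$ for the menu $a$ that owns $e$.

The gradient differences around an interior vertex sum to zero. There are two cases.

- At a crossing, the two jump directions are independent. So opposite edges have approximately equal scalars.
- Where three edges of one menu meet, their jumps span the plane and sum to zero. So all three scalars are approximately equal.

The edges of menu $a$ form a connected graph, because the epigraph of $M_a$ is a pointed polyhedron and all its vertices lie over $\Omega$. Errors add along paths of polynomial length. Hence there is a number $t_a$ with $t_e\approx t_a$ on every edge of menu $a$.

It follows that $\nabla\ell_C-\sum_at_a\nabla M_a|_C$ is approximately the same for all regions $C$. On the null region it is $\approx0$. On the top region this gives $\sum_at_a\approx1$. With $y_a=\kappa(t_a-\bar t_a)$ for $a\ge1$, region $p$ therefore satisfies
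$$\nabla\ell_C\approx\bar x_p-L_py.$$

Finally, take any $q\in T_p$. Its affine function $u(q)+x(q)\cdot(v-q)$ differs from $u$ at a corner $q'$ of region $p$ by $\mathrm{sl}(q',q)$. Comparing it with $\ell_C$ at the corners gives
$$|x(q)-\nabla\ell_C|\lesssim\sigma+\sum_{q'}\mathrm{sl}(q',q).$$
Since $\lambda(q',q)\ge f(q)/\mathrm{poly}$, averaging over $T_p$ proves (c). ∎
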